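# DOUBLY ROBUST ESTIMATION FOR CONDITIONAL TREATMENT EFFECT: THE PRICE OF AN UNKNOWN DIMENSION REDUCTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that the propensity score and the outcome regressions depend on the conditioning covariates and on a few unknown members of a list of $d$ further covariates. We determine the minimax risk for the conditional average treatment effect, up to a factor $n^{o(1)}$, for every $d$ and every degree of local or global misspecification. The result covers the average treatment effect at all smoothness levels, and the conditional effect when it is at least twice as smooth as the nuisance functions. It gives the exact exponent of the growth of $\log d$ that permits oracle inference. For the average effect, this exponent depends only on the smoother nuisance function. The estimator does not identify the relevant covariates. It screens them down to a polynomial number and then combines doubly robust estimators by a min–max rule.

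*Key words and phrases:* Conditional average treatment effect, Dimension reduction, Doubly robust estimation, Minimax rate.

## 1 Introduction

The conditional average treatment effect (CATE) describes how an effect varies with a few covariates of interest, while many more may be needed to remove confounding. Abrevaya, Hsu and Lieli (2015) estimated it by weighting, and Lee, Okui and Whang (2017) by a doubly robust method.

Ye, Guo and Zhu (2020) compared nine doubly robust estimators under correct specification and under local and global misspecification. They recommended fitting the propensity score (PS) and the outcome regressions (OR) after a dimension reduction. Their theory assumes that the reduction is estimated at the root-$n$ rate. This cannot hold uniformly, because a covariate with a weak or oscillating influence can escape detection and still confound. What, then, does it cost not to know the reduction?

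Two lines of work bear on this question. For a known adjustment set, higher-order corrections and undersmoothing improve on the usual product of nuisance errors (Robins et al. (2008); Liu et al. (2017); Newey and Robins (2018); McClean et al. (2024)). Kennedy et al. (2024) and Hou and Li (2026) give minimax rates for the effect conditional on all covariates.

For an unknown adjustment set, double selection (Belloni, Chernozhukov and Hansen (2014)) and the CATE estimator of Fan et al. (2022) require accurate nuisance estimates. In sparse linear models, a term of order $\log d/n$ is unavoidable (Cai and Guo (2017)). Gu (2026) and Hu and Simchi-Levi (2026) found the optimal rate in the partially linear model when only the approximation and stochastic errors of the learners are specified. For two $\alpha$-smooth functions of $r$ variables, that rate reaches $n^{-1/2}$ only if $\alpha\ge r/2$. With known variables, $\alpha>r/4$ suffices.

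We answer the question for reductions that select coordinates. Let $k$ be the number of conditioning covariates, $r$ the number of selected ones, $q=k+r$ and $\lambda=\log(3d)$. Let the nuisance functions have smoothness $\alpha\ge\beta$, in either order, and let the CATE have smoothness $\gamma$. The main findings are these.

- Under correct specification, the minimax risk is the sum of the terms in Table 1. The last two rows are the price of the unknown reduction.
- For the average effect, the exponent $1/2$ is attainable exactly when
$$\alpha+\beta\ge r/2\qquad\text{and}\qquad \log d\le n^{\min\{1/2,\;1-r/(4\alpha)\}+o(1)}.$$
The second condition does not involve $\beta$.
- Inside the oracle region, our estimator has the normal limit that Ye, Guo and Zhu obtained for correct models. No signal strength condition is needed.
- A single formula gives the minimax risk under any local or global misspecification.

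**Table 1.** Terms of the minimax risk. The exponent $a$ is defined in (4.2).

| Source of error | CATE | Average effect ($k=0$) |
|---|---|---|
| Sampling | $n^{-\gamma/(2\gamma+k)}$ | $n^{-1/2}$ |
| Known confounders | $n^{-(\alpha+\beta)/q}$ | $n^{-(\alpha+\beta)/r}$ |
| Undetected, slowly varying confounding | $(\lambda/n)^{\gamma/(\gamma+k)}$ | $\lambda/n$ |
| Undetected, oscillating confounding | $(\sqrt\lambda/n)^{a}$ | $(\sqrt\lambda/n)^{\min\{\frac{4\alpha}{r+4\alpha},\frac{2\alpha+2\beta}{r+4\beta}\}}$ |

Several ingredients have earlier sources. The detection radius used in screening is that of nonparametric variable selection (Comminges and Dalalyan (2012)). Screening on both treatment and outcome follows double selection. The min–max rule is adapted from Juditsky and Nemirovski (2018), who treated linear functionals on unions of convex sets; see also Cai and Low (2004). Iterating over independent folds is a version of the correction of Liu et al. (2017). The lower bounds use random bumps, as in Kennedy et al. (2024), and the standard method of moment matching.

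Section 2 sets out the model, Section 3 the estimator and Section 4 the results. Section 5 concludes, and Section 6 contains the proofs.

## 2 Framework and Notation

We observe an outcome $Y=DY(1)+(1-D)Y(0)$, a binary treatment $D$ and covariates $X=(X_1,Z)\in[0,1]^k\times[0,1]^d$. Write $p(X)=P(D=1\mid X)$ and $m_j(X)=E\{Y(j)\mid X\}$. The target is
$$\tau(x_1)=E\{Y(1)-Y(0)\mid X_1=x_1\}$$
at a fixed interior point. For $k=0$ it is the average effect.

Fix $k\ge0$, $r\ge1$, $\alpha,\beta,\gamma>0$ and $C_0\ge4$. The dimension $d\ge r$ may grow arbitrarily with $n$. A function is *$t$-smooth* if its derivatives of order less than $t$ are bounded by $C_0$, and those of order $\lceil t\rceil-1$ are Hölder with exponent $t-\lceil t\rceil+1$ and constant $C_0$.

**(C1) (Sampling)** The $n$ observations are independent and identically distributed, and $|Y(j)|\le1$.

**(C2) (Ignorability)** $(Y(1),Y(0))\perp D\mid X$, and $C_0^{-1}\le p\le1-C_0^{-1}$.

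**(C3) (Covariates)**

(i) For $|J|\le5r$, the vector $(X_1,Z_J)$ has a density between $C_0^{-1}$ and $C_0$.

(ii) There is a graph on the vertices $X_1,Z_1,\dots,Z_d$, with degrees at most $n^{C_0}$, such that disjoint vertex sets not joined by an edge are independent.

The densities and the graph are unknown, and the densities need no smoothness. Part (ii) is automatic when $d\le n^{C_0}$.

**(C4) (Dimension reduction)** There are unknown sets $J_p,J_1,J_0$ of size at most $r$, an $\alpha$-smooth function $\tilde p$ with values in $[C_0^{-1},1-C_0^{-1}]$, and $\beta$-smooth functions $\tilde m_1,\tilde m_0$ such that
$$|p(X)-\tilde p(X_1,Z_{J_p})|\le c_n,\qquad |m_j(X)-\tilde m_j(X_1,Z_{J_j})|\le c_n'.$$

**(C5) (Target)** The function $\tau$ is $\gamma$-smooth.

The numbers $c_n,c_n'\in[0,1]$ measure misspecification. It is local when they tend to zero and global when they are positive constants. The value 1 leaves the corresponding model unrestricted. Define
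$$\mathcal M_n=\inf_{\hat\tau}\sup_P E_P|\hat\tau-\tau(x_1)|,$$
where the supremum is over laws satisfying (C1)–(C5).

Throughout, $L=\log n$ and $\nu=\gamma/(2\gamma+k)$, and $n$ is sufficiently large. Constants $c,C$ do not depend on $n,d,c_n,c_n'$ or $P$. A dyadic number is one of $1,1/2,1/4,\dots$.

## 3 Doubly Robust Estimation

We have $\tau(x_1)=E(\Psi_1\mid X_1=x_1)$, where
$$\Psi_1=\frac{D(Y-m_1)}{p}-\frac{(1-D)(Y-m_0)}{1-p}+m_1-m_0 .$$

Take a dyadic bandwidth $h$, with $h=1$ if $k=0$. Keep the $N$ units in the window $U=(X_1-x_1)/h\in[-1/2,1/2]^k$. A *fresh fold* is a previously unused group of $n_0=\lfloor N/L^3\rfloor$ of these units. We use $O(L^2)$ folds. The remaining $N\{1-o(1)\}$ units form a set $I$, with empirical mean $\mathbb P_I$.

Let $\boldsymbol\omega(U)$ list the monomials of degree less than $\gamma$, starting with 1. The oracle estimator $\tilde\tau$ is the first coordinate of
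$$(\mathbb P_I\boldsymbol\omega\boldsymbol\omega^\top)^{-1}\,\mathbb P_I(\boldsymbol\omega\Psi_1).\tag{3.1}$$
Each entry of $\mathbb P_I(\boldsymbol\omega\Psi_1)$ is a treated term minus a control term. For a monomial $\omega$, the treated term is
$$T=\mathbb P_I\{\omega m+Dw(Y-m)\},\qquad m=m_1,\quad w=\omega/p .$$
We estimate $T$ in three steps. The control term is handled in the same way, with $1-D$ in place of $D$. Substitution in (3.1) defines $\hat\tau(x_1)$, which is set to zero if any step is undefined.

**Step 1: nuisance fits.** For $0<\ell\le1$, put
$$K_\ell=\ell^{-r}\max(1,h/\ell)^k,\qquad \rho_\ell^2=\rho^2(h,\ell)=\frac{\sqrt{\lambda K_\ell}+\lambda}{nh^k}.\tag{3.2}$$
Let $\ell_*$ be the smallest dyadic $\ell$ with $K_\ell\le nh^k/L^{13}$.

For dyadic $\ell$ and $|J|\le r$, partition the range of $(u,z_J)$ into boxes with side $\min(1,\ell/h)$ in $u$ and side $\ell$ in $z_J$. Let $\mathcal V_{J,\ell}$ be the piecewise polynomials on these boxes of degree at most $s$ in each variable. Here $s\ge\max(\alpha,\beta)+\gamma$ is a fixed integer. Let $\Phi_{J,\ell}$ be a basis that is orthonormal for Lebesgue measure. Its length and $\sup|\Phi_{J,\ell}|^2$ are at most $CK_\ell$.

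A *candidate* $\theta$ is a pair of sets of size at most $r$. Two candidates form a quadruple $\mathcal F=(\theta,\theta')$. Let $\mathcal W=\sum_{J\in\mathcal F}\mathcal V_{J,\ell_*}$, and let $\Pi(x,y)$ be the kernel of the Lebesgue projection onto $\mathcal W$.

Put $A_m=DY$ and $A_w=\omega(U)$. For $g\in\{m,w\}$, start at $\hat g_0=0$ and iterate
$$\hat g_{t+1}=\hat g_t+C_0^{-2}\,\mathbb P_t\big[\{A_g-D\hat g_t(X)\}\,\Pi(\cdot,X)\big],\tag{3.3}$$
where $\mathbb P_t$ is the mean over a fresh fold. The fit $\hat g$ is the result of $\lceil L^2\rceil$ iterations. Fits for different $\mathcal F$ share the same folds.

**Step 2: screening.** We build lists $\emptyset=\mathcal C_0\subseteq\dots\subseteq\mathcal C_{4r+1}$ of coordinates, using fresh folds in each round. Given $\mathcal C_j$, consider all choices of

- a quadruple $\mathcal F$ of subsets of $\mathcal C_j$, and $g\in\{m,w\}$;
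- a dyadic $\ell\ge\ell_*$;
- a set $J\not\subseteq\mathcal C_j$ with $|J|\le r$ and $J\cap\mathcal C_j\in\mathcal F$.

On a further fold, with mean $\mathbb P'$, compute
$$\hat b=\mathbb P'\big[\{A_g-D\hat g(X)\}\Phi_{J,\ell}\big].$$
Compute an independent copy $\hat b'$, including an independent fit. Flag $J$ if, for some choice,
$$\hat b^\top\hat b'>L^8\rho_\ell^2$$
and both copies pass the check $\|\mathbb P'\Phi_{J,\ell}\Phi_{J,\ell}^\top\|\le L$.

Choose a maximal collection of flagged sets whose parts outside $\mathcal C_j$ are disjoint. Add their elements to form $\mathcal C_{j+1}$. By maximality, every flagged set meets $\mathcal C_{j+1}\setminus\mathcal C_j$.

**Step 3: combination.** Using new and mutually independent fits, compute
$$T_{\mathcal F}=\mathbb P_I\{\omega\hat m+D\hat w(Y-\hat m)\},\qquad
\hat T=\operatorname*{median}_{0\le j\le4r}\ \min_\theta\max_{\theta'}T_{(\theta,\theta')}.\tag{3.4}$$
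At level $j$, the candidates range over pairs of subsets of $\mathcal C_j$.

## 4 Asymptotic Properties

In Theorems 1–3 we assume
$$k=0\qquad\text{or}\qquad\gamma\ge2\max(\alpha,\beta).\tag{4.1}$$

Let $f$ be the density of $X_1$, let $\sigma_1^2(x)=\operatorname{Var}(\Psi_1\mid X_1=x)$, and let $\mathcal K$ be the equivalent kernel of (3.1). The benchmark variance is
$$V_1(x_1)=\sigma_1^2(x_1)\int\mathcal K^2\big/f(x_1),$$
which equals $\operatorname{Var}\Psi_1$ when $k=0$. Normal limits refer to sequences of laws along which $f$ and $\sigma_1^2$ are equicontinuous at $x_1$ and $\sigma_1^2(x_1)\ge c$. When $k\ge1$ they use $h\asymp n^{-1/(2\gamma+k)}/L$.

### 4.1 Correctly Specified Models

Suppose that $\alpha\ge\beta$, and otherwise exchange the two in the formulas below. Define
$$\frac1a=\frac{k}{2\gamma}+\max\Big\{\frac{q+4\alpha}{4\alpha},\ \frac{q+4\beta}{2\alpha+2\beta}\Big\}.\tag{4.2}$$
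The first entry is the maximum when $\alpha\ge q/4$.

**Theorem 1.** *Let $c_n=c_n'=0$ and $\lambda\le n$. Then*
$$\mathcal M_n=n^{o(1)}\Big\{n^{-\nu}+n^{-(\alpha+\beta)/q}+(\lambda/n)^{\gamma/(\gamma+k)}+(\sqrt\lambda/n)^a\Big\}.\tag{4.3}$$
*If $\lambda=n^{\kappa+o(1)}$, then $\mathcal M_n=n^{-\nu+o(1)}$ if and only if*
$$\alpha+\beta\ge q\nu\qquad\text{and}\qquad\kappa\le\min(\nu,\ 2-2\nu/a).$$
*When both inequalities are strict,*
$$\sqrt{nh^k/V_1(x_1)}\,\{\hat\tau(x_1)-\tau(x_1)\}\xrightarrow{d}N(0,1).\tag{4.4}$$

**Remark 1.** If $\alpha+\beta>q\nu$, then $a>\nu$, so the bound on $\kappa$ is positive. Searching among polynomially many covariates then changes neither the rate nor the limiting variance.

**Remark 2.** Take $k=0$, $r=3$, $\alpha=1$ and any $\beta\in(1/2,1]$. The minimax exponent is $1/2$ for $\kappa\le1/4$, it is $(4-2\kappa)/7$ for $1/4\le\kappa\le3/5$, and it is $1-\kappa$ for $3/5\le\kappa\le1$. The product of the optimal nuisance errors has exponent at most $2/5$, even for fixed $d$.

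### 4.2 One Globally Misspecified Model

**Theorem 2.** *Let one of $c_n,c_n'$ be 0 and the other 1, and let $\lambda\le n$. Then (4.3) holds with $\alpha$ the smoothness of the correct model and $\beta=0$.*

### 4.3 A Further Study: Arbitrary Misspecification

Define
$$B_n=(c_n+n^{-\alpha/q})(c_n'+n^{-\beta/q}),$$
$$S(h,\ell)=\min\{c_n+\ell^\alpha,\rho(h,\ell)\}\,\min\{c_n'+\ell^\beta,\rho(h,\ell)\},$$
$$S_n=\sup_{0<\ell\le h\le1}\min\{h^\gamma,S(h,\ell)\}.$$
Each factor of $S(h,\ell)$ is the largest amplitude of a perturbation at scale $\ell$ that is both allowed by the model and undetectable in a window of width $h$.

**Theorem 3.** *For every $\epsilon>0$,*
$$c\,(n^{-\nu}+S_n)+c_\epsilon n^{-\epsilon}B_n\ \le\ \mathcal M_n\ \le\ L^C(n^{-\nu}+B_n+S_n).$$
*The upper bound is attained by $\hat\tau(x_1)$, truncated to $[-2,2]$, with a suitable $h$. The limit (4.4) holds if $B_n+S_n\le n^{-\nu-\epsilon}$ for some $\epsilon>0$ and $(c_n+c_n')\sqrt L\to0$.*

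The upper bound follows from a comparison with the oracle, which does not need (4.1).

**Theorem 4.** *Suppose that $h\ge n^{-1/q}$ and that the window lies in $[0,1]^k$. With probability at least $1-C/n$,*
$$|\hat\tau(x_1)-\tilde\tau|\le L^C\Big\{B_n+\sup_{0<\ell\le1}S(h,\ell)\Big\}+C(c_n+c_n'+L^{-1})\sqrt{\frac{L}{nh^k}}.$$

**Remark 3.** Apart from the choice of $h$, the estimator uses neither $c_n$ nor $c_n'$, and it uses $\alpha,\beta$ only through an upper bound. For the average effect it therefore adapts to all four.

## 5 Conclusion

An unknown reduction costs exactly the confounding that can be hidden from both the treatment data and the outcome data. Covariates that can be detected need not be sorted into relevant and irrelevant ones. It is enough to put them on a list of polynomial length.

The upper bounds concern coordinate selection. The lower bounds apply to any larger class of reductions, but we do not claim that they are sharp for dense linear indices. For $k\ge1$, we have not determined the rate when (4.1) fails. The estimator establishes attainability and is not designed for practical computation.

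## 6 Supplementary Material

### 6.1 Technical Preliminaries

An event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$, uniformly over the model. Since $nh^k\ge n^{r/q}$, the event $N\asymp nh^k$ is overwhelming. In Sections 6.1 and 6.2 we condition on such an $N$, and $P$ denotes the law within the window.

Put $\langle u,v\rangle=E(Duv)$, with norm $\|\cdot\|$. This norm is equivalent to that of $L^2(P)$. On functions of $U$ and at most $5r$ coordinates of $Z$, it is also equivalent to the Lebesgue norm. Note that $E(A_gv)=\langle g,v\rangle$.

For a given $\mathcal F$, let $\bar g$ be the projection of $g$ onto $\mathcal W$ in this inner product, and let $e_g=g-\bar g$. Define
$$\mathcal Hv(x)=C_0^{-2}\langle\Pi(x,\cdot),v\rangle.$$
This operator is self-adjoint, has range $\mathcal W$, and has spectrum in $[0,1]$.

We use two standard inequalities. First, for any square-integrable $\zeta$,
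$$E\exp(\zeta-E\zeta-\zeta^2-E\zeta^2)\le1.\tag{6.1}$$
Indeed, for an independent copy $\zeta'$, symmetry gives $E\exp\{\zeta-\zeta'-(\zeta-\zeta')^2/2\}\le1$. Now use $(\zeta-\zeta')^2/2\le\zeta^2+\zeta'^2$ and apply Jensen's inequality to $\zeta'$.

Second, we use the matrix Chernoff bound (Tropp (2012), Theorem 1.1). If $G$ is a sum of independent positive semidefinite $Q\times Q$ matrices of norm at most $B$, then $P(\|G\|\ge t)\le Q2^{-t/B}$ for $t\ge2e\|EG\|$. We have $n_0/K_{\ell_*}\ge cL^{10}$. Hence, for any fixed $\mathcal V_{J,\ell}$ with $\ell\ge\ell_*$, or any fixed $\mathcal W$, the empirical Gram matrix of a Lebesgue-orthonormal basis on a fold has norm at most $C$ on an overwhelming event.

### 6.2 Proof of Theorem 4

**Lemma 1.** *Let $g$ be bounded, $g_0=0$ and $g_{t+1}=g_t+\mathcal H(g-g_t)$. Then $\|g_t-\bar g\|_\infty\le Ce^{-ct}\|g\|_\infty$ for all $t\ge0$.*

**Proof.** Let $\Pi_J$ be the Lebesgue projection onto $\mathcal V_{J,\ell_*}$. Then $\Pi_J\Pi_{J'}=\Pi_{J\cap J'}$ and $\Pi=\mathrm{Id}-\prod_{J\in\mathcal F}(\mathrm{Id}-\Pi_J)$.

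Let $J_{\mathcal F}$ be the union of the four sets. For $G\subseteq J_{\mathcal F}$, a *$G$-slab* confines $(u,z_G)$ to one box at scale $\ell_*$ and leaves the other coordinates free. Let $N_G(v)$ be the largest Lebesgue root mean square of $v$ over a $G$-slab.

If $G\subseteq J$, then $\Pi_J$ commutes with multiplication by indicators of $G$-slabs. Also, $\Pi_Jv$ depends only on $(u,z_J)$. Therefore $N_G(\Pi_Jv)\le N_{G\cap J}(v)$ for all $G$ and $J$.

Write $\Pi$ as $\mathrm{Id}-\prod_{J\in\mathcal F,\,J\supseteq G}(\mathrm{Id}-\Pi_J)$ plus at most 15 terms $\pm\Pi_{J'}$ with $J'\not\supseteq G$. The first part is an orthogonal projection that commutes with the slab indicators. Thus
$$N_G(\Pi v)\le N_G(v)+15\max_{G'\subsetneq G}N_{G'}(v).$$
For $0<\delta<1$, put $\|v\|_*=\max_G\delta^{|G|}N_G(v)$. Then $\|\Pi v\|_*\le(1+15\delta)\|v\|_*$. On $\mathcal W$ this norm is equivalent to the supremum norm, because the elements of $\mathcal W$ are polynomials of bounded degree on each $J_{\mathcal F}$-slab.

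Let $\pi\in[C_0^{-3},C_0^2]$ be the subdensity of $(U,Z_{J_{\mathcal F}})$ on $\{D=1\}$. For $v\in\mathcal W$,
$$(\mathrm{Id}-\mathcal H)v=\Pi\{(1-C_0^{-2}\pi)v\}.$$
So $\mathrm{Id}-\mathcal H$ has norm at most $(1+15\delta)(1-C_0^{-5})$ on $(\mathcal W,\|\cdot\|_*)$. This is less than 1 for a small constant $\delta$.

Finally, $g_{t+1}-g_t=(\mathrm{Id}-\mathcal H)^t\mathcal Hg$ and $\|\mathcal Hg\|_*\le C\|g\|_\infty$. The iterates converge geometrically to a limit $g_\infty\in\mathcal W$ with $\mathcal H(g-g_\infty)=0$. Hence $g_\infty=\bar g$. ∎

**Lemma 2.** *Fix $\mathcal F$ and $g\in\{m,w\}$, and let $g^*=g_{\lceil L^2\rceil}$. There is an overwhelming event $\mathcal G$, determined by the folds of the fit, on which $\|\hat g-g^*\|_\infty\le L^{-4}$. Moreover, for every $v\in L^2(P)$,*
$$E\{1_{\mathcal G}\exp\langle\hat g-g^*,v\rangle\}\le\exp(C\|v\|^2/n_0).\tag{6.2}$$

**Proof.** Put $\Delta_t=\hat g_t-g_t$ and $\xi_t=A_g-D\hat g_t$. Subtracting the two recursions gives
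$$\langle\Delta_t,v\rangle=\sum_{j<t}(\mathbb P_j-P)(\xi_jv_{t-1-j}),\qquad v_i=\mathcal H(\mathrm{Id}-\mathcal H)^iv\in\mathcal W.$$
The spectral theorem gives $\sum_i\|v_i\|^2\le\|v\|^2$. Applying (6.1) to each observation, fold by fold, yields
$$E\exp\Big\{\langle\Delta_t,v\rangle-n_0^{-1}\sum_{j<t}(\mathbb P_j+P)(\xi_j^2v_{t-1-j}^2)\Big\}\le1.$$

Let $\mathcal G_t$ be the event that, for all $j<t$, we have $\|\Delta_j\|_\infty\le L^{-4}$ and fold $j$ satisfies the Gram bound for $\mathcal W$. On this event $|\xi_j|\le C$ by Lemma 1, so the subtracted term is at most $C\|v\|^2/n_0$. This proves (6.2) for $\Delta_t$ and $\mathcal G_t$.

Evaluation at a point is represented on $\mathcal W$ by a function of squared norm at most $CK_{\ell_*}$. The supremum norm on $\mathcal W$ is bounded by $C$ times the maximum over $n^C$ fixed points. Consequently
$$P(\mathcal G_t,\ \|\Delta_t\|_\infty>L^{-4})\le n^C\exp(-cL^{-8}n_0/K_{\ell_*})\le n^Ce^{-cL^2}.$$
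Summing these probabilities and those of Gram failures over $t\le\lceil L^2\rceil$ completes the proof. ∎

From now on write $J_w=J_p$ and $J_m=J_1$.

**Lemma 3.** *On an overwhelming event, the following hold in every round $j$.*

*(a) $|\mathcal C_{j+1}|\le n^C$.*

*(b) Suppose that $J\in\{J_w,J_m\}$ does not meet $\mathcal C_{j+1}\setminus\mathcal C_j$. Let $\mathcal F$ be a quadruple from $\mathcal C_j$ with $J\cap\mathcal C_j\in\mathcal F$. Then, for both $g\in\{m,w\}$ and all dyadic $\ell\ge\ell_*$,*
$$|\langle e_g,v\rangle|\le CL^4\rho_\ell\|v\|\qquad(v\in\mathcal V_{J,\ell}).\tag{6.3}$$

**Proof.** There are boundedly many rounds. By induction, we may condition on a list $\mathcal C_j$ of polynomial size. The events of Lemma 2 then hold together, on an overwhelming event, for all fits of this round.

Fix $(\mathcal F,g,\ell,J)$ and write $\Phi=\Phi_{J,\ell}$. Put $b=E(De_g\Phi)$ and $b^*=E\{D(g-g^*)\Phi\}$. By Lemma 1, $|b-b^*|\le Ce^{-cL^2}$, which is negligible compared with $\rho_\ell\ge n^{-1/2}$. For any vector $y$,
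$$y^\top(\hat b-b^*)=(\mathbb P'-P)\{(A_g-D\hat g)\,y^\top\Phi\}-\langle\hat g-g^*,y^\top\Phi\rangle.$$
Let $\mathcal E$ be the event that $\mathcal G$ holds and the check of Step 2 is passed. By (6.1) and (6.2),
$$E\big[1_{\mathcal E}\exp\{y^\top(\hat b-b^*)\}\big]\le\exp(CL|y|^2/n_0).$$

Put $x=L^2\lambda$ and $\upsilon=L/n_0$. Apply this bound on a $1/2$-net of the sphere, in the direction $b^*$, and to the second copy conditionally on the first. Outside an event of probability $Ce^{-x}$, whenever $\mathcal E$ holds for both copies,
$$|\hat b-b^*|^2\le C\upsilon(K_\ell+x),\quad |b^{*\top}(\hat b-b^*)|\le C|b^*|\sqrt{\upsilon x},\quad|\hat b^\top(\hat b'-b^*)|\le C|\hat b|\sqrt{\upsilon x}.$$
It follows that
$$\big|\hat b^\top\hat b'-|b^*|^2\big|\le\tfrac12|b^*|^2+CL^6\rho_\ell^2.\tag{6.4}$$
There are at most $n^C(d+1)^r$ choices, so this holds for all of them on an overwhelming event.

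For (b), if $J\subseteq\mathcal C_j$, then $v\in\mathcal W$ and the inner product is zero. Otherwise $J$ was tested and not flagged. The two fixed sets $J_w,J_m$ pass their Gram checks on an overwhelming event. So (6.4) gives $|b|\le CL^4\rho_\ell$, which is (6.3).

For (a), (6.4) shows that a choice causing a flag has $|b|\ge n^{-1/2}$. Sort the added sets by a triple $(\mathcal F,g,\ell)$ that flagged them and by $G=J\cap\mathcal C_j$. There are polynomially many groups. Consider a group of $M$ sets.

Their parts outside $\mathcal C_j$ are disjoint. Discard the at most $(r+1)n^{C_0}$ parts adjacent to $X_1$ or to $G$. Among the rest, choose greedily
$$M'\ge\frac{M-(r+1)n^{C_0}}{rn^{C_0}+1}$$
parts with no edges between them. The corresponding subvectors and $(U,Z_G)$ are mutually independent.

For the $i$th chosen set, put $v_i=b_i^\top\Phi_i/|b_i|$ and $\tilde v_i=v_i-E(v_i\mid U,Z_G)$. By independence, the conditional mean belongs to $\mathcal V_{G,\ell}\subseteq\mathcal W$. Hence $E(p\,e_g\tilde v_i)=|b_i|\ge n^{-1/2}$. The $\tilde v_i$ are orthogonal in $L^2(P)$ and have bounded norms. Bessel's inequality gives $M'\le Cn$, which proves (a). ∎

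Call a round $j\in\{0,\dots,4r\}$ *stable* if it adds no element of $J_w\cup J_m$. At least $2r+1$ of the $4r+1$ rounds are stable. In a stable round, let
$$\theta^*=(J_w\cap\mathcal C_j,\ J_m\cap\mathcal C_j),$$
and call $\mathcal F$ *good* if one of its two candidates is $\theta^*$. Put $\varepsilon_w(\ell)=c_n+\ell^\alpha$ and $\varepsilon_m(\ell)=c_n'+\ell^\beta$.

**Lemma 4.** *On the event of Lemma 3, every good $\mathcal F$ satisfies*
$$\|e_g\|\le C\{\varepsilon_g(\ell)+L^4\rho_\ell\}\quad\text{for all dyadic }\ell\ge\ell_*,\tag{6.5}$$
$$|\langle e_w,e_m\rangle|\le L^C\Big\{B_n+\sup_{\ell\le1}S(h,\ell)\Big\}.\tag{6.6}$$

**Proof.** Taylor expansion of $\tilde m_1$ and of $1/\tilde p$ gives $g^{[\ell]}\in\mathcal V_{J_g,\ell}$ with $\|g-g^{[\ell]}\|_\infty\le C\varepsilon_g(\ell)$. Let $g^\circ_\ell$ be $g^{[\ell]}$ minus its Lebesgue average over the coordinates in $J_g\setminus\mathcal C_j$. That average lies in $\mathcal W$, while $g^\circ_\ell$ is Lebesgue-orthogonal to $\mathcal W$. Equivalence of norms gives
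$$\|g_\ell^\circ\|\le C\|g^{[\ell]}-\bar g\|\le C\{\|e_g\|+\varepsilon_g(\ell)\}.\tag{6.7}$$
Since $e_g\perp\mathcal W$, (6.3) yields
$$\|e_g\|^2=\langle e_g,g-g^{[\ell]}\rangle+\langle e_g,g^\circ_\ell\rangle\le C\varepsilon_g(\ell)\|e_g\|+CL^4\rho_\ell\{\|e_g\|+\varepsilon_g(\ell)\}.$$
This proves (6.5).

If $\rho_1\ge1$, then $S(h,1)\ge1$ and (6.6) is trivial. Otherwise let $\ell_g<1$ be the largest dyadic $\ell\ge\ell_*$ with $\varepsilon_g(\ell)\le\rho_\ell$, or $\ell_*$ if there is none. Doubling $\ell$ changes both sides by bounded factors. Thus
$$\rho_\ell\le C\varepsilon_g(\ell)\ \text{ for }\ell\ge\ell_g,\qquad\|e_g\|\le CL^4\varepsilon_g(\ell_g).\tag{6.8}$$

The argument is symmetric in $w$ and $m$, so suppose that $\ell_w\ge\ell_m$. Summing over dyadic scales,
$$\langle e_w,e_m\rangle=\langle w^\circ_{\ell_w},e_m\rangle+\sum_{\ell_m\le\ell<\ell_w}\langle w^{[\ell]}-w^{[2\ell]},e_m\rangle+\langle w-w^{[\ell_m]},e_m\rangle.$$
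Apply (6.3), with $J=J_w$ and $g=m$, to the first two parts. Apply Cauchy–Schwarz to the last. With (6.7) and (6.8), this gives
$$|\langle e_w,e_m\rangle|\le CL^8\Big\{\sum_{\ell_m\le\ell\le\ell_w}\varepsilon_w(\ell)\rho_\ell+\varepsilon_w(\ell_m)\varepsilon_m(\ell_m)\Big\}.$$

A summand with $\ell>\ell_*$ has $\varepsilon_w(\ell)\le\rho_\ell\le C\varepsilon_m(\ell)$, so it is at most $CS(h,\ell)$. If $\ell_m>\ell_*$, the last term equals $S(h,\ell_m)$. Terms at $\ell_*$ are at most $C\varepsilon_w(\ell_*)\varepsilon_m(\ell_*)$. This is at most $L^CB_n$, because $h\ge n^{-1/q}$ implies $\ell_*\le2L^{13}n^{-1/q}$. There are $O(L)$ scales. ∎

**Completion of the proof.** Condition on the lists, and let $\mathcal F$ be good. Then
$$T_{\mathcal F}-T=\mathbb P_I\{(\hat m-m)(\omega-D\hat w)+D(\hat w-w)(Y-m)\}.$$
Given the fits, the mean of this expression is
$$-\langle\hat w-w,\hat m-m\rangle=-\langle e_w,e_m\rangle-\langle\hat w-\bar w,\hat m-\bar m\rangle.$$
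The cross terms vanish because both fits lie in $\mathcal W$. By Lemma 1, and by (6.2) conditionally on $\hat m$, the last inner product is $O(L\cdot L^{-4}n_0^{-1/2})=O(L^{-3/2}N^{-1/2})$ on an overwhelming event.

The summands are bounded on the events of Lemma 2. Apply Bernstein's inequality and a union bound over the polynomially many quadruples. With probability at least $1-C/n$, every good $\mathcal F$ satisfies
$$|T_{\mathcal F}-T|\le|\langle e_w,e_m\rangle|+C(\|e_w\|+\|e_m\|+L^{-1})\sqrt{L/N}.\tag{6.9}$$

If $\lambda\le N^{3/4}$, use (6.5) with $\ell\asymp N^{-1/(2q)}$, for which $\rho_\ell^2\le CN^{-1/4}$. This gives $\|e_w\|+\|e_m\|\le C(c_n+c_n'+L^{-1})$. If $\lambda>N^{3/4}$, then $S(h,1)\ge cN^{-1/4}$ absorbs the last term of (6.9). In both cases, Lemma 4 shows that every good $\mathcal F$ obeys the bound of Theorem 4.

In a stable round,
$$\min_\theta T_{(\theta,\theta^*)}\le\min_\theta\max_{\theta'}T_{(\theta,\theta')}\le\max_{\theta'}T_{(\theta^*,\theta')},$$
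and the outer expressions involve only good quadruples. Stable rounds form a majority, so the median $\hat T$ obeys the same bound. Finally, there are boundedly many monomials and arms, and the inverse in (3.1) is bounded on an overwhelming event. ∎

### 6.3 Proof of Theorem 3: Upper Bound and Normality

The weights in $\tilde\tau$ are $O(1/N)$ on an overwhelming event, and they reproduce polynomials of degree less than $\gamma$. Given the values of $X_1$, the oracle therefore has bias $O(h^\gamma)$ and variance $O(1/N)$. For $k=0$ it is unbiased and $\sup_\ell S(1,\ell)\le4S_n$, so Theorem 4 gives the upper bound.

Let $k\ge1$. We claim that
$$h^\gamma>B_n+S_n\quad\Longrightarrow\quad h\ge n^{-1/q}\ \text{ and }\ \sup_{\ell\le1}S(h,\ell)\le S_n.\tag{6.10}$$
The first conclusion holds because $B_n\ge n^{-\gamma/q}$. For $\ell\le h$, the second follows from the definition of $S_n$. By (4.1),
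$$\min(h^\gamma,\rho_h^2)\le S(h,h)\le S_n<h^\gamma,$$
so $\rho_h^2\le S_n$. For $\ell>h$ we have $S(h,\ell)\le\rho_\ell^2\le\rho_h^2$. This proves (6.10).

Choose the smallest dyadic $h$ with $h^\gamma>n^{-\nu}+B_n+S_n$. If no such window fits in the cube, the asserted bound is trivial. Otherwise it follows from Theorem 4 and (6.10). The exceptional event contributes $O(1/n)$ after truncation.

Under the conditions for (4.4), the prescribed $h$ satisfies the premise of (6.10) when $k\ge1$. For all $k$, Theorem 4 gives $\hat\tau(x_1)-\tilde\tau=o_p\{(nh^k)^{-1/2}\}$. The oracle bias is also negligible. By equicontinuity, $\mathbb P_I\boldsymbol\omega\boldsymbol\omega^\top\to\Gamma=\int\boldsymbol\omega\boldsymbol\omega^\top$ and $|I|/\{nh^kf(x_1)\}\to1$ in probability. Since $(\Gamma^{-1})_{11}=\int\mathcal K^2$, Lyapunov's theorem, applied conditionally on the values of $X_1$, gives (4.4). ∎

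### 6.4 Proof of Theorem 3: Lower Bound

We use Le Cam's inequality. If $\tau(x_1)$ is constant under each of two priors, the two values differ by $\Delta$, and the mixture laws of the sample are $Q_0,Q_1$, then
$$\mathcal M_n\ge\tfrac12\Delta\int\min(dQ_0,dQ_1).$$
The integral is at least $\{2E_{Q_0}(dQ_1/dQ_0)^2\}^{-1}$.

Outcomes take values $\pm1$, and $m_0=0$. Let $P_0$ have uniform covariates, $p=1/2$ and $m_1=0$. Fix a smooth function $\chi$, supported in $(-1,1)^k$, with $0\le\chi\le1$ and $\chi(0)=1$. Factors that depend on $X_1$ equal 1 when $k=0$.

**The term $n^{-\nu}$.** Compare $P_0$ with $m_1=ch^\gamma\chi\{(X_1-x_1)/h\}$, where $h=n^{-1/(2\gamma+k)}$. This is admissible by (4.1), and the likelihood ratio has bounded second moment.

**A common construction.** Let $1/\ell$ and $M$ be integers. Take a smooth $\varphi$, supported in $(-1,1)^k$, with $\sum_{j\in\mathbb Z^k}\varphi^2(\cdot-j)=1$. Divide $[0,1]^r$ into cubes of side $\ell$. Cut each cube into $2^{k+1}M$ congruent slices, and assign $2M$ slices to each parity class of $\mathbb Z^k$.

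A *block* is the product of $\ell\{j+(-1,1)^k\}$ with the $2M$ slices of one cube that belong to the parity class of $j$. Blocks are disjoint and have volume at most $\ell^q$. On slice $i\le M$ of a block, put
$$\phi_i(x,z)=\varphi(x/\ell-j)\,\psi_i(z).$$
The $\psi_i$ are translates of one rescaled nonzero smooth function. This function is bounded by 1, compactly supported in the slice, and odd about its centre. Derivatives of $\phi_i$ of order $t$ are $O(\ell^{-t})$.

We perturb $p$ and $m_1$ at this scale, with amplitudes
$$\delta_1\le c(c_n+\ell^\alpha),\qquad\delta_2\le c(c_n'+\ell^\beta).\tag{6.11}$$
For small $c$, condition (C4) then holds. If $\ell^\alpha\ge c_n$, the perturbed $p$ is $\alpha$-smooth. Otherwise it is within $c_n$ of $1/2$. The same reasoning applies to $m_1$.

**The term $S_n$.** Fix $\ell\le h$. Rounding $1/\ell$ upward changes $S(h,\ell)$ by a bounded factor. Take $M=1$. Choose amplitudes satisfying (6.11), with
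$$\delta_1,\delta_2\le c\rho_\ell,\qquad\delta_1\delta_2=c^2\min\{h^\gamma,S(h,\ell)\}.$$
Draw $J$ uniformly from $\lfloor d/r\rfloor$ disjoint sets of size $r$, and draw an independent sign $\varsigma_B$ for each block $B$. Keep the covariates uniform and set
$$u=\chi\{(X_1-x_1)/h\}\sum_B\varsigma_B\,\phi_{B,1}(X_1,Z_J),\qquad p=\tfrac12(1+\delta_1u),\qquad m_1=\delta_2u(1-\delta_1u).$$
Since $\sum_j\varphi^2(\cdot-j)=1$, we get $\tau(x)=-c_1\delta_1\delta_2\chi^2\{(x-x_1)/h\}$ for a constant $c_1>0$. This function is $\gamma$-smooth, and it does not depend on $J$ or on the signs.

The likelihood ratio of one observation with respect to $P_0$ is $1+\Lambda$, where
$$\Lambda=(2D-1)\delta_1u+DY\delta_2u(1-\delta_1^2u^2).$$
This is odd in $u$, so it integrates to zero over $Z_J$. For two draws with different sets $J$, it follows that $E_0\Lambda\Lambda'=0$. For equal sets,
$$E_0\Lambda\Lambda'=\sum_B\varsigma_B\varsigma'_Bt_B,\qquad0\le t_B\le Cc^2\rho_\ell^2\ell^q,$$
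with at most $CK_\ell=Ch^k\ell^{-q}$ nonzero terms. The average of $(1+E_0\Lambda\Lambda')^n$ over the signs is at most
$$\exp\Big\{\min\Big(n\sum_Bt_B,\ n^2\sum_Bt_B^2\Big)\Big\}\le\exp(Cc^2\lambda)\le3d$$
for small $c$. Here we used the first entry when $K_\ell\le\lambda$, and the second otherwise.

The mixture likelihood ratio therefore has second moment at most $1+3d/\lfloor d/r\rfloor\le1+6r$. Le Cam's inequality, followed by the supremum over $\ell\le h$, gives $\mathcal M_n\ge cS_n$.

**The term $B_n$.** Fix $\epsilon>0$ and an integer $M>\max(1,1/\epsilon)$. For real $t$, define
$$\Omega_t=\Big\{(\xi,\eta,\zeta)\in(\tfrac12,\tfrac32)^M\times(0,\tfrac12)^M\times(-\tfrac12,\tfrac12)^M:\ \sum_i\eta_i\zeta_i/\xi_i=t\Big\}.$$
We claim that, for some $t>0$, there are probability laws on $\Omega_0$ and $\Omega_t$ whose moments agree up to degree $M$.

The polynomial $\sum_i\eta_i\zeta_i\prod_{j\ne i}\xi_j$ has degree $M+1$ and is linear in $\zeta_1$, with coprime coefficients. The set $\Omega_0$ is the graph of its root in $\zeta_1$ over a nonempty open set. By Gauss's lemma, it divides every polynomial that vanishes on $\Omega_0$. Hence the monomials of degree at most $M$ are linearly independent on $\Omega_0$.

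Choose points of $\Omega_0$ whose monomial vectors form a basis, and give them equal probabilities. Move them to $\Omega_t$ by changing $\zeta_1$, and solve for weights that preserve the moments. For small $t$ these weights are positive. They sum to one because the constant monomial is included. This proves the claim.

Take $\ell^{-q}\asymp n^{1+\epsilon}$, equality in (6.11), and $J=\{1,\dots,r\}$. Draw $(\xi,\eta,\zeta)$ independently for each block from one of the two laws. On slice $i\le M$, let the density of $(X,D,Y)$ be
$$\tfrac14(\xi_i+y\,\delta_2\zeta_i\phi_i)\ \text{ if }D=1,\qquad\tfrac14(\xi_i+\delta_1\eta_i\phi_i)\ \text{ if }D=0.$$
On slice $M+i$, let it be $(2-\xi_i)/4$. On slice $i$ this gives
$$p=(2+\delta_1\eta_i\phi_i/\xi_i)^{-1},\qquad m_1=\delta_2\zeta_i\phi_i/\xi_i,$$
and the covariate density is $\xi_i+\delta_1\eta_i\phi_i/2$. Conditions (C2)–(C4) hold, $X_1$ is uniform, and the block probabilities do not depend on the draw.

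Integrating over $z$ shows that $\tau$ is constant. It equals $0$ under the first prior and $c_2t\delta_1\delta_2$ under the second, where $c_2>0$ depends only on the bumps and $M$.

The density is affine in $(\xi,\eta,\zeta)$. The two mixtures therefore agree on the event that no block contains more than $M$ observations. Its complement has probability at most
$$C\ell^{-q}(n\ell^q)^{M+1}\le Cn^{1-\epsilon M}\to0.$$
Thus $\mathcal M_n\ge c_\epsilon n^{-\epsilon(\alpha+\beta)/q}B_n$. Since $\epsilon$ is arbitrary, averaging the three lower bounds proves the theorem. ∎

### 6.5 Proofs of Theorems 1 and 2

We evaluate $S_n$ for $\alpha\ge\beta\ge0$. Up to constants, the case $\beta=0$ is that of Theorem 2. When $k=0$ we may take $\gamma\ge2\alpha$. For $\ell\le h$,
$$\rho_\ell^2=t\ell^{-q/2}+\frac{\lambda}{nh^k},\qquad t=\frac{\sqrt\lambda}{nh^{k/2}}.$$
Up to constants, $S_n$ is the larger of the values obtained by keeping one summand at a time.

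With the second summand, the best scale is $\ell=h$. Since $h^\gamma\le h^{2\alpha}$, the value is $\min\{h^\gamma,\lambda/(nh^k)\}$. Its maximum over $h$ is $(\lambda/n)^{\gamma/(\gamma+k)}$.

With the first summand and $t\le1$, the function $\log S$ is piecewise linear in $\log\ell$, with corners at
$$\ell_\alpha=t^{2/(q+4\alpha)}\ \ge\ \ell_\beta=t^{2/(q+4\beta)}.$$
Its maximum is attained at a corner, so the largest value of $S$ is
$$\max\big\{t^{4\alpha/(q+4\alpha)},\ t^{(2\alpha+2\beta)/(q+4\beta)}\big\}.$$
This is nonincreasing in $h$. Equating it with $h^\gamma$ gives $h^\gamma=(\sqrt\lambda/n)^a$. At this bandwidth $t\le1$ and $\ell_\alpha^{2\alpha}\le h^\gamma\le h^{2\alpha}$, so both corners satisfy $\ell\le h$. Hence
$$S_n\asymp(\lambda/n)^{\gamma/(\gamma+k)}+(\sqrt\lambda/n)^a,\qquad B_n\asymp n^{-(\alpha+\beta)/q}.$$
Theorem 3 now gives (4.3). Comparing each term with $n^{-\nu}$ gives the stated thresholds. When they hold strictly, Theorem 3 also gives (4.4). ∎
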